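# PERSISTENT RETRIEVAL AND SHARP CAPACITY OF GROUP-ORBIT HOPFIELD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group-orbit modern Hopfield network stores each memory as an orbit of a compact group. The existing capacity certificate for this model is one-sided, assumes a numerically verified contraction, and requires coordinate noise of order at most $d^{-1/2}$. We prove a certificate that needs no contraction or smoothness hypothesis, does not involve the dimension, and holds at every depth. Over weighted banks, its exponent is optimal without noise and in an explicit noise-dominated regime. We then study random prototypes under an arbitrary sequence of compact groups. At signal-to-noise ratio $\lambda$, let $R_G=\frac12\log(1+\lambda)-J$, where $J$ is the information per coordinate that a query carries about its pose. No decoder has capacity exponent above $R_G$. The iterated network attains $R_G$ for order $d/\log d$ steps whenever $R_G\ge 1/(4\lambda)$, and always comes within $1/(4\lambda^2)$ of it. For small $J$ it attains $R_G$ at all depths.

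## 1 INTRODUCTION

Ramsauer et al. (2021) showed that a softmax update can retrieve exponentially many stored vectors. Anonymous (2026) replaced vectors by orbits of a compact group, obtaining the group-orbit modern Hopfield network (G-MHN). The main guarantee of that paper is its Theorem 4. For $M$ unit-norm orbits with equal priors, its explicit form (Eq. (29) there) certifies retrieval when

$$\log(M-1)<\beta\Delta-H-2\beta\Gamma-2\zeta-\log\frac{1-\varepsilon}{\varepsilon}. \tag{1}$$

Here $\beta$ is the inverse temperature, $\Delta$ the orbit separation, and $H$ an orbit entropy. The term $\Gamma$ bounds the final distance to the target, $\zeta$ is a readout error, and $1-\varepsilon$ is the required posterior mass.

This guarantee has three limitations. It assumes that the update contracts a tube around each orbit, which is checked on a net of size exponential in the codimension. The tube must contain the whole noise vector, whose length is about $\sigma\sqrt d$. Finally, there is no matching converse.

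The contraction hypothesis cannot simply be deleted. The update averages poses, so the state can drift into the convex hull of its orbit and lose a memory that it first identified correctly (Section 5). We bound the cost of this drift. On the convex hull of the target, competing evidence is no larger than on the target itself, while energy descent keeps the target's evidence large.

The paper has three main results.

- **Unconditional certificate.** Two inequalities in $M,\beta,\Delta,H,\sigma$ guarantee retrieval at every depth, for every compact group and every sampled bank (Theorem 1).
- **Optimal exponents.** Without noise, the worst-case threshold for $\log M$ is asymptotically $\beta\Delta-2H$. We also find the threshold when noise is the binding constraint (Theorem 2).
- **Capacity for arbitrary groups.** For random prototypes, the iterated network reaches the limit of all decoders under every group action with $R_G\ge1/(4\lambda)$, including actions with pose entropy proportional to $d$ (Theorem 3).

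## 2 RELATED WORKS

For point memories, Lucibello & Mézard (2024) derive exponential thresholds and one-step basins from the random energy model of Derrida (1981). Hu et al. (2024) relate optimal storage to spherical codes, and Villatoro (2026) studies basin preservation through energy dissipation. Balasubramanian & Shi (2026) store points on Riemannian manifolds, and Murray et al. (2025) study graph orbits learned by classical Hopfield networks. To our knowledge, Anonymous (2026) gives the only earlier capacity theorem for the iterated orbit update.

Mutual information governs a single Bayesian readout by the coding theorem and its strong converse (Shannon, 1948; Wolfowitz, 1957). Related thresholds describe collapse in diffusion models (Biroli et al., 2024; Hunt et al., 2026). The converse and the step-zero bound in Theorem 3 follow this classical pattern. The new part is that the threshold survives iteration.

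Our energy inequality is the EM view of mean shift (Carreira-Perpiñán, 2007). Lemma B.1 combines fractional moments (Gallager, 1965) with random partitions having exponential radii, in the spirit of Bartal (1996). Liu (2025) and Chu & Raginsky (2026) give related information-theoretic bounds for Gaussian maxima and soft maxima. Lemma D.2 localizes the inequality of Stam (1959), using a covariance identity familiar from derivatives of the mean-square error (Guo et al., 2011).

## 3 ORBIT BANKS AND RETRIEVAL DYNAMICS

### 3.1 Banks and update

A *bank* consists of $M\ge2$ probability measures $\nu_a$ on the unit sphere of $\mathbb R^d$, with supports $\mathcal M_a$. In a *Haar bank*, $\nu_a$ is the law of $g\xi^a$ for a Haar-random element $g$ of a closed subgroup $G\subseteq\mathrm O(d)$. Finitely supported measures give weighted sampled banks. Priors are equal, as in (1), and $\beta\ge1$. Put

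$$Z_a(x)=\int e^{\beta\langle z,x\rangle}d\nu_a(z),\qquad f_a(x)=\int e^{-\beta\|x-z\|^2/2}d\nu_a(z)=e^{-\beta(1+\|x\|^2)/2}Z_a(x).$$

Let $p_{a,x}(dz)=e^{\beta\langle z,x\rangle}\nu_a(dz)/Z_a(x)$, with mean $\mu_a(x)$. The posterior, the update, and the odds against $a$ are

$$P_x(a)=\frac{f_a(x)}{\sum_cf_c(x)},\qquad F(x)=\sum_aP_x(a)\mu_a(x),\qquad \omega_a(x)=\frac{\sum_{c\ne a}f_c(x)}{f_a(x)}.$$

Thus $\omega_a(x)\le\varepsilon$ implies $P_x(a)>1-\varepsilon$. The bank parameters in (1) are

$$\Delta=\min_{a\ne c}\ \min_{y\in\mathcal M_a,\,z\in\mathcal M_c}(1-\langle y,z\rangle),\qquad H=\max_a\max_{y\in\mathcal M_a}\bigl(-\log f_a(y)\bigr).$$

A *trajectory* of depth $T\le\infty$ satisfies $\|x_{t+1}-F(x_t)\|\le e_t$ for $t<T$. Its error budget is

$$N=2\beta\Bigl(\sup_te_t+\sum_te_t^2\Bigr).$$

Exact trajectories have $N=0$.

### 3.2 Energy and odds

Because memories have unit norm and $\nabla\mu_a=\beta\operatorname{Cov}(p_{a,x})$,

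$$\log\omega_a\text{ is }2\beta\text{-Lipschitz},\qquad \mu_a\text{ is }\beta\text{-Lipschitz},\qquad \|F-\mu_a\|\le2\omega_a. \tag{2}$$

Define $\mathcal E_a=-\log f_a$, $\mathcal E=-\log\sum_cf_c$, and

$$U_a(x)=\mathcal E_a(x)-\tfrac\beta2\|x-\mu_a(x)\|^2.$$

**Proposition 1 (Descent).** *For all $x,x'$,*

$$U_a(x)=\mathrm{KL}(p_{a,x}\|\nu_a)+\tfrac\beta2\bigl(1-\|\mu_a(x)\|^2\bigr), \tag{3}$$

$$\mathcal E_a(x')\le U_a(x)+\tfrac\beta2\|x'-\mu_a(x)\|^2,\qquad \mathcal E(x')\le\mathcal E(x)+\tfrac\beta2\|x'-F(x)\|^2. \tag{4}$$

So $U_a(x)$ bounds both the energy after one within-orbit step and the loss of norm in that step. The proof is in Appendix A.

## 4 PERSISTENCE AND CAPACITY GUARANTEES

Let $B_a=-\log\max_{y\in\mathcal M_a}\sum_{c\ne a}f_c(y)$. The definition of $\Delta$ gives $B_a\ge\beta\Delta-\log M$.

**Proposition 2 (Persistence).** *Let $0<\varepsilon\le1/(4\beta)$. Suppose that $\omega_a(x_0)\le\varepsilon$ and*

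$$B_a\ge2U_a(x_0)+\log(1/\varepsilon)+2+N.$$

*Then $\omega_a(x_t)\le\varepsilon$ along the whole trajectory, and $\mathcal E_a(x_t)\le U_a(x_0)+(1+N)/2$ for $t\ge1$.*

This scalar test replaces the contraction hypothesis. To apply it to noisy queries, set $s=\beta\sigma^2$, $\theta=\min\{1,1/(2s)\}$, and

$$\psi(s)=\theta(1-\theta s)=\begin{cases}1-s,&s\le1/2,\\ 1/(4s),&s\ge1/2.\end{cases}$$

**Theorem 1 (Unconditional dimension-free certificate).** *Let $0<\varepsilon\le1/(4\beta)$ and $0<\delta<1$. Put*

$$\ell=\log\frac{12(1+2\sqrt s)^2}{\delta},\qquad \bar H=(\sqrt H+\sqrt\ell)^2.$$

*Suppose that*

$$\log M+\bar H+\theta\log(1/\varepsilon)\le\psi(s)\,\beta\Delta, \tag{5}$$

$$\log M+2(1+3\sqrt s)^2\bar H+\log(1/\varepsilon)+2+N\le\beta\Delta. \tag{6}$$

*Fix any target $a$ and any $y\in\mathcal M_a$. Let $x_0=y+\eta$, where $\eta$ is centered Gaussian with covariance at most $\sigma^2I$. With probability at least $1-\delta$, every trajectory from $x_0$ with error budget $N$ satisfies*

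$$\omega_a(x_t)\le\varepsilon\quad(t\ge0),\qquad \operatorname{dist}(x_t,\mathcal M_a)^2\le\frac{2(1+3\sqrt s)^2\bar H+1+N}{\beta}\quad(t\ge1).$$

The bank enters only through $M$, $\Delta$, and $H$. A readout error $\zeta$ in the logits multiplies the odds by at most $e^{2\zeta}$, so it is absorbed by decreasing $\varepsilon$. Appendix B gives the proof.

To measure sharpness, consider sequences of banks, in any dimensions, with

$$A:=\beta\Delta\to\infty,\quad \log\beta=o(A),\quad H\le(h+o(1))A,\quad \log M\le(\kappa+o(1))A.$$

Use exact updates and isotropic noise with $\beta\sigma^2=s$. Call $\kappa$ *safe* if, for every such sequence and every choice of target and pose, $P_{x_t}(a)>1/2$ for all $t\ge0$ with probability tending to one. Let $\kappa_*(s,h)$ be the supremum of the safe values.

**Theorem 2 (Exact worst-case exponents).**

1. *If $\bigl(2(1+3\sqrt s)^2-1\bigr)h\le1-\psi(s)$, then $\kappa_*(s,h)=\psi(s)-h$.*
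2. *If $0\le h<1/2$, then $\kappa_*(0,h)=1-2h$.*

Thus neither the noise factor in (5) nor the coefficient 2 in (6) can be improved. The extremal banks, constructed in Appendix C, are finite weighted sets. For Haar banks, Section 5 shows that the coefficient must still exceed $1.76$.

We turn to random prototypes. Fix $\lambda>0$, let $\eta\sim\mathcal N(0,I/(\lambda d))$, and let $G=G_d\subseteq\mathrm O(d)$ be arbitrary closed subgroups. For a unit vector $\xi$, let $\mathcal I(\xi)$ be the mutual information between a Haar-random pose $g\xi$ and $g\xi+\eta$. The Gaussian channel bound gives $0\le\mathcal I(\xi)\le\frac d2\log(1+\lambda)$. Passing to a subsequence if necessary, assume $\mathbb E\,\mathcal I(\xi)/d\to J$ for uniform $\xi$. Define

$$R_G=\tfrac12\log(1+\lambda)-J,\qquad J_+=J+\tfrac12(1-e^{-2J}),\qquad b=\begin{cases}\lambda/2,&\lambda\le1,\\ (1+\log\lambda)/2,&\lambda\ge1.\end{cases}$$

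**Theorem 3 (Capacity for arbitrary compact groups).** *Let $R>0$. Store the Haar orbits of $M=\lceil e^{Rd}\rceil$ independent uniform unit vectors. Let $x_0=g\xi^a+\eta$, with $a$ uniform and $g$ Haar-random.*

1. *If $R>R_G$, every rule that sees the bank and $x_0$ and lists $e^{o(d)}$ indices misses $a$ with probability tending to one.*
2. *Let $\beta=\lambda d$ and $R<\min\{R_G,b-J_+\}$. There is $c>0$ such that, with probability tending to one, the exact trajectory has $\omega_a(x_t)\le e^{-cd}$ for all $0\le t\le cd/\log d$. This minimum equals $R_G$ whenever $R_G\ge1/(4\lambda)$, and is always at least $R_G-1/(4\lambda^2)$.*
3. *If $\beta=\lambda d$ and $R<\min\{R_G,b-2J_+\}$, the same conclusion holds for all $t\ge0$. This minimum equals $R_G$ whenever $3J\le b-\frac12\log(1+\lambda)$.*

*In parts 2 and 3 there are also deterministic banks of at least $M/2$ orbits for which the conclusion holds uniformly over targets and poses.*

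Part 1 covers the hitting-time criterion of Anonymous (2026), with $\varepsilon\le1/2$, at every temperature and every subexponential depth. Indeed, at most $T+1$ indices have posterior above $1/2$ at some time $t\le T$. Hence $R_G$ is the exact capacity exponent of the random ensemble whenever $R_G\ge1/(4\lambda)$. For $\lambda\ge1$, the condition in part 3 holds as soon as $J\le1/20$. The proof is in Appendix D.

## 5 EXAMPLES AND BOUNDARY CASES

**Rotations.** For $\mathrm{SO}(3)$ acting on any number of vector channels, a rotation by angle $\phi$ moves a unit memory by at most $|\phi|$. Integrating over $|\phi|\le\beta^{-1/2}$ gives $H\le\frac32\log\beta+O(1)$ for every bank. Likewise, $H\le\log(K\sqrt\beta)+O(1)$ for $\mathrm{SO}(2)$ with frequencies at most $K$.

Suppose $\Delta$ is fixed and $M,K$ are polynomial in $d$. Taking $\beta$ to be a large multiple of $\log d$, Theorem 1 tolerates $\sigma$ of order $(\log d)^{-1/2}$, in place of $d^{-1/2}$.

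Taking expectations in (B.2) below gives $\mathcal I(\xi^a)\le H$, a case of the pairwise bound of Kolchinsky & Tracey (2017). These actions therefore have $J=0$, and their capacity exponent at all depths is $\frac12\log(1+\lambda)$.

**Exponentially large groups.** For finite groups, $\mathcal I(\xi)\le\log|G|$. If $|G|\le2^d$ and $\lambda\ge4$, then $R_G\ge\frac12\log\frac54>1/(4\lambda)$. Part 2 of Theorem 3 is therefore exact for every such action.

**A memory lost under iteration.** Let $n\ge3$ and $\beta=2n$, and let $\{\pm1\}^n$ act on the first factor of $\mathbb R^n\times\mathbb R^2$. Store $\xi^1=(\beta^{-1/2}\mathbf 1,v_1)$ and $\xi^2=(0,v_2)$, where

$$\|v_1\|^2=\tfrac12,\qquad \|v_2\|=1,\qquad \langle v_1,v_2\rangle=\frac{n+1}{2n}.$$

Then $\beta\Delta=n-1$ and $H=n(1-\log\cosh1)$, so $\beta\Delta/H\to1.766\ldots$

Starting from $\xi^1$, the state has the form $(\beta^{-1/2}u_t\mathbf 1,v)$ with $v$ on the segment $[v_1,v_2]$. Here $u_0=1$ and $u_{t+1}=P_{x_t}(1)\tanh u_t$, so $u_t\to0$. Moreover,

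$$\log\omega_1(x_t)=\beta\langle v_2-v_1,v\rangle-n\log\cosh u_t\ge1-n\log\cosh u_t,$$

with equality at $t=0$. The odds start exponentially small and eventually exceed one. Thus (1), with $\Gamma$ and the contraction hypothesis deleted, does not imply persistent retrieval.

## 6 CONCLUSION

Separation and entropy alone certify orbit retrieval at every depth. For random prototypes with $R_G\ge1/(4\lambda)$, symmetry lowers the capacity exponent by exactly the pose information, and order $d/\log d$ iterations cost nothing further.

The results assume unit memories and equal priors. Where contraction has been verified with very small $\Gamma$, (1) can be less restrictive than (6), because it charges $H$ only once. We have not determined $\kappa_*(s,h)$ outside Theorem 2, or the best entropy coefficient for Haar banks, which lies in $(1.76,2]$. Outside part 3 of Theorem 3, unlimited depth and the gap of at most $1/(4\lambda^2)$ at low rates remain open.

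## A DESCENT AND PERSISTENCE PROOFS

We use the Gibbs variational principle: $\log\int e^V d\nu\ge\int V\,dp-\mathrm{KL}(p\|\nu)$, with equality when $dp\propto e^Vd\nu$.

**Proof of Proposition 1.** For a probability measure $p$ on the sphere with mean $m$, the principle gives

$$\mathcal E_a(x')\le\mathrm{KL}(p\|\nu_a)+\tfrac\beta2\bigl(1-\|m\|^2+\|x'-m\|^2\bigr).$$

Take $p=p_{a,x}$. Equality at $x'=x$ gives (3), and general $x'$ gives the first inequality in (4). Apply the same argument to $M^{-1}\sum_c\nu_c$, whose posterior mean is $F$, to obtain the second. ∎

**Proof of Proposition 2.** Fix $x$ and put $m=\mu_a(x)$, a point in the convex hull of $\mathcal M_a$. The convex function $\sum_{c\ne a}Z_c$ is at most $e^{\beta-B_a}$ on $\mathcal M_a$, and hence at $m$. By (3) and (4),

$$\log Z_a(m)=\beta-\mathcal E_a(m)-\tfrac\beta2(1-\|m\|^2)\ge\beta-2U_a(x).$$

Therefore $\log\omega_a(\mu_a(x))\le2U_a(x)-B_a$. If $\omega_a(x_t)\le\varepsilon$, then (2) and $4\beta\varepsilon\le1$ give

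$$\log\omega_a(x_{t+1})\le2U_a(x_t)-B_a+1+2\beta e_t. \tag{A.1}$$

Since $\|x_1-\mu_a(x_0)\|\le2\varepsilon+e_0$, (4) yields

$$\mathcal E(x_1)\le\mathcal E_a(x_1)\le U_a(x_0)+\tfrac14+\beta e_0^2.$$

Each later step raises $\mathcal E$ by at most $\beta e_t^2/2$. Also, $\mathcal E_a=\mathcal E+\log(1+\omega_a)$. Thus, whenever $t\ge1$ and $\omega_a(x_t)\le\varepsilon$,

$$U_a(x_t)\le\mathcal E_a(x_t)\le U_a(x_0)+\tfrac12+\beta\sum_je_j^2. \tag{A.2}$$

The resulting bound on $U_a(x_t)$ is trivial at $t=0$. Substituting it into (A.1) gives $\omega_a(x_{t+1})\le\varepsilon$. Induction and (A.2) prove both claims. ∎

## B GAUSSIAN-NOISE CERTIFICATE

**Lemma B.1 (Fractional moments).** *Let $\nu$ be a compactly supported probability measure such that*

$$k(w):=\int e^{-\|w-u\|^2/2}d\nu(u)\ge e^{-H}$$

*on its support. Let $\gamma$ be centered Gaussian with covariance at most $I$. Suppose $0<\vartheta\le1$ and $\vartheta\tau^2\le1/2$. For every bounded measurable $\varphi\ge0$,*

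$$\mathbb E\Bigl(\int\varphi(w)e^{\tau\langle w,\gamma\rangle}d\nu\Bigr)^{\vartheta}\le\frac2\vartheta\,e^{(1-\vartheta)H}\Bigl(\int\varphi(w)e^{\vartheta\tau^2\|w\|^2/2}d\nu\Bigr)^{\vartheta}.$$

*Proof.* Write $Y(C)=\int_C\varphi e^{\tau\langle w,\gamma\rangle}d\nu$ and $Q(C)=\int_C\varphi e^{\vartheta\tau^2\|w\|^2/2}d\nu$. First suppose $C\subseteq\{w:\|w-u\|^2\le2r\}$. Apply Hölder's inequality to

$$Y(C)^\vartheta=\bigl(Y(C)e^{-(1-\vartheta)\tau\langle u,\gamma\rangle}\bigr)^\vartheta\bigl(e^{\vartheta\tau\langle u,\gamma\rangle}\bigr)^{1-\vartheta}.$$

Use $\mathbb Ee^{\langle v,\gamma\rangle}\le e^{\|v\|^2/2}$ and the identity

$$\|w-(1-\vartheta)u\|^2+\vartheta(1-\vartheta)\|u\|^2=\vartheta\|w\|^2+(1-\vartheta)\|w-u\|^2.$$

The result is

$$\mathbb E\,Y(C)^\vartheta\le e^{\vartheta(1-\vartheta)\tau^2r}Q(C)^\vartheta\le e^{(1-\vartheta)r/2}Q(C)^\vartheta. \tag{B.1}$$

Next put $\alpha=e^{-H}$. For $i\ge1$, draw $u_i\sim\nu$, $r_i\sim\mathrm{Exp}(1)$, and $v_i$ uniform on $[0,1]$, independently of each other and of $\gamma$. Index $i$ *claims* $w$ if $\|w-u_i\|^2\le2r_i$ and $v_i\le\alpha/k(w)$. For each $w$ in the support, this has probability exactly $\alpha$.

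Let $C_i$ be the set of points first claimed by $i$. Almost surely these sets cover $\nu$-almost every point, and $\mathbb EQ(C_i)=\alpha(1-\alpha)^{i-1}Q(\mathbb R^d)$. Subadditivity of $t\mapsto t^\vartheta$, (B.1), and Hölder's inequality give

$$\mathbb E\,Y(\mathbb R^d)^\vartheta\le\sum_i(\mathbb Ee^{r_i/2})^{1-\vartheta}(\mathbb EQ(C_i))^\vartheta\le\frac{2\alpha^\vartheta}{1-(1-\alpha)^\vartheta}\,Q(\mathbb R^d)^\vartheta.$$

Finally, $1-(1-\alpha)^\vartheta\ge\vartheta\alpha$. ∎

**Proof of Theorem 1.** Write $\eta=\sigma\gamma$, taking $\gamma=0$ if $\sigma=0$. Put $w=\sqrt\beta(z-y)$ and $\tau=1+2\sqrt s$, and define

$$W_c=\int e^{-\|w\|^2/2+\sqrt s\langle w,\gamma\rangle}d\nu_c,\qquad W_*=\int e^{-\|w\|^2/4+\tau\langle w,\gamma\rangle}d\nu_a.$$

Then $f_c(x_0)=e^{-\beta\|\eta\|^2/2}W_c$. In the variable $w$, every $\nu_c$ satisfies the hypothesis of Lemma B.1. Note that $4\tau^2e^{-\ell}=\delta/3$. We establish three bounds, each failing with probability at most $\delta/3$.

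*Target evidence.* Put $m_0=\sqrt\beta(\mu_a(y)-y)$. Since $U_a(y)\ge0$, we have $\|m_0\|^2\le2H$. Jensen's inequality under $p_{a,y}$ gives

$$-\log W_a\le H-\sqrt s\langle m_0,\gamma\rangle. \tag{B.2}$$

By the Gaussian tail bound, except with probability $e^{-\ell}$,

$$-\log W_a\le H+2\sqrt{sH\ell}. \tag{B.3}$$

*Competing evidence.* On a competing support, $\|w\|^2/2\ge\beta\Delta$. Apply Lemma B.1 with exponent $\theta$, noise coefficient $\sqrt s$, and $\varphi=e^{-\|w\|^2/2}$. Since $2/\theta\le4\tau^2$, subadditivity and Markov's inequality give

$$\theta\log\sum_{c\ne a}W_c\le\log M+(1-\theta)H+\ell-\psi(s)\beta\Delta. \tag{B.4}$$

*Auxiliary integral.* Lemma B.1 with exponent $1/(2\tau^2)$ gives $\mathbb EW_*^{1/(2\tau^2)}\le4\tau^2e^H$. Markov's inequality yields

$$\log W_*\le2\tau^2(H+\ell). \tag{B.5}$$

Assume all three bounds hold. Since $\theta\sqrt s\le1$, (B.3) and (B.4) imply

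$$\theta\log\omega_a(x_0)\le\log M+\bar H-\psi(s)\beta\Delta.$$

Thus (5) gives $\omega_a(x_0)\le\varepsilon$.

Now let $p=p_{a,x_0}$, $m=\int w\,dp$, and

$$X=\mathrm{KL}(p\|\nu_a)+\tfrac12\int\|w\|^2dp=\sqrt s\langle m,\gamma\rangle-\log W_a.$$

By (3), $U_a(x_0)\le X$. The Gibbs principle gives $\tau\langle m,\gamma\rangle\le X+\log W_*$. Writing $u=\sqrt s$, we obtain

$$(1-u/\tau)X\le H+2u\sqrt{H\ell}+2u\tau(H+\ell)\le(1+2u\tau)\bar H.$$

Consequently

$$U_a(x_0)\le\frac{(1+2u)(1+2u+4u^2)}{1+u}\,\bar H\le(1+3u)^2\bar H.$$

By (6), Proposition 2 applies. The distance bound follows from $\mathcal E_a(x)\ge\frac\beta2\operatorname{dist}(x,\mathcal M_a)^2$. ∎

## C EXTREMAL BANKS

**Proof of Theorem 2.** Apply Theorem 1 with $\delta=1/A$ and $\varepsilon=1/(4\beta)$. Then $\bar H\le(h+o(1))A$, so every

$$\kappa<\min\{\psi(s)-h,\ 1-2(1+3\sqrt s)^2h\}$$

is safe. In each part of the theorem, this minimum is the claimed value and is positive. For the upper bounds take $\beta=A^2$, $\Delta=1/A$, and $M=\lceil e^{\kappa A}\rceil+1$.

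*Part 1.* Suppose $\kappa+h>\psi(s)$. Put $K=\lceil e^{hA}\rceil+1$, and take orthonormal vectors $y$ and $v_{cj}$, for $2\le c\le M$ and $1\le j\le K$. Let $\nu_1$ put mass $1/K$ at $y$ and the rest at $-y$. Let $\nu_c$ be uniform on the points

$$(1-\Delta)y+\sqrt{2\Delta-\Delta^2}\,v_{cj}.$$

The separation is $\Delta$, and $H\le\log K$. For the query $y+\sigma\gamma$, the atom at $-y$ contributes a vanishing fraction of $Z_1$. Hence, in probability,

$$\omega_1(x_0)=e^{-A+o(A)}\sum_{c,j}\exp\bigl(\sqrt{sA(2-\Delta)}\,\gamma_{cj}\bigr),$$

where the $\gamma_{cj}$ are independent standard Gaussians.

The number of indices with $\gamma_{cj}\ge\theta\sqrt{2sA}$ is binomial with mean $e^{(\kappa+h-\theta^2s)A+o(A)}$. This mean diverges because $\theta^2s\le\psi(s)$. With probability tending to one the count exceeds half its mean, and then

$$A^{-1}\log\omega_1(x_0)\ge\kappa+h-\theta^2s+2\theta s-1-o(1)=\kappa+h-\psi(s)-o(1).$$

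So $\kappa$ is not safe.

*Part 2.* Suppose $\kappa>1-2h$. Work in $\mathbb R^2\times\mathbb R\times\mathbb R^{M-1}$, with standard bases $\mathbf i,\mathbf j$ in the first factor and $v_2,\dots,v_M$ in the last. Put

$$r^2=2h\Delta,\qquad r_0=\sqrt{1-r^2},\qquad \alpha=(1-\Delta)/r_0.$$

Let $\nu_1$ be uniform on the two circles $\{(r_0u,\pm r,0):\|u\|=1\}$. For $c\ge2$, let $\nu_c$ be the point mass at $(\alpha\mathbf i,0,\sqrt{1-\alpha^2}\,v_c)$. Start at $y=(\mathbf j,0,0)$, which will be added to the target's support at the end.

Since $\alpha r_0=1-\Delta$ and $\alpha^2\le1-\Delta$, the separation is $\Delta$, with or without $y$. Integration over arcs of length $\beta^{-1/2}$ gives $\mathcal E_1=O(\log A)$ on the circles and

$$\mathcal E_1(y)\le\beta(1-r_0)+O(\log A)=hA+O(\log A).$$

By symmetry, $x_t=(u_t,0,w_t)$, where $w_t$ has nonnegative entries. The planar part of $\mu_1(x_t)$ is a positive multiple of $u_t$. Thus

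$$u_{t+1}=k_tu_t+(1-P_{x_t}(1))\alpha\mathbf i,\qquad k_t>0.$$

The second coordinate of $u_t$ stays in $(0,1]$. The ratio of the first coordinate to the second therefore increases at each step by at least $\alpha\min_{\|x\|\le1}(1-P_x(1))>0$. Hence $u_t/\|u_t\|\to\mathbf i$.

We have $Z_1(x_t)\le e^{\beta r_0\|u_t\|}$ and $Z_c(x_t)\ge e^{\beta\alpha\langle u_t,\mathbf i\rangle}$. Also, $\|u_t\|\le1$ and $r_0-\alpha=(1-2h)\Delta/r_0>0$. For large $A$, it follows that

$$\liminf_{t\to\infty}\omega_1(x_t)\ge(M-1)e^{-(1-2h)A/r_0}>2.$$

Fix $A$ and a time $t$ with $\omega_1(x_t)>2$. Approximate $\nu_1$ weakly by finitely supported measures on the circles together with $y$, giving positive mass to $y$ and to $(r_0\mathbf i,r,0)$. Then $f_1$ and $F$ converge uniformly on the unit ball. A close enough approximation preserves the entropy bound and has odds above one at time $t$. So $\kappa$ is not safe. ∎

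## D RANDOM-BANK CAPACITY PROOFS

Throughout, $\beta=\lambda d$, and implied constants do not depend on $G$. A subscript $\xi$ refers to the Haar orbit of $\xi$. The functions $f_\xi$ and $U_\xi$ are $G$-invariant, $F$ is equivariant, and the noise is isotropic. Their laws along a trajectory therefore do not depend on the initial pose.

We use three standard inequalities.

- For $\mathcal N(0,\sigma^2I)$, $\operatorname{Var}V\le\sigma^2\,\mathbb E\|\nabla V\|^2$.
- For the uniform measure on the unit sphere, $\operatorname{Var}V\le\mathbb E\|\nabla V\|^2/(d-1)$.
- If $q$ is a probability density on $\mathbb R^d$ with $\sqrt q$ smooth and compactly supported, and $\mathsf h$ denotes differential entropy, then (Stam, 1959; Carlen, 1991)

$$4\int\|\nabla\sqrt q\|^2\ge2\pi e\,d\;e^{-2\mathsf h(q)/d}. \tag{D.1}$$

**Lemma D.1 (Concentration).** *For every unit $\xi$, the variable $\mathcal E_\xi(\xi+\eta)$ has mean $d/2+\mathcal I(\xi)$ and variance $O(d)$. For uniform $\xi$, $\operatorname{Var}\mathcal I(\xi)=O(d)$.*

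*Proof.* The density of $g\xi+\eta$ is $(\beta/2\pi)^{d/2}f_\xi$. Subtracting the noise entropy from its entropy gives the formula for the mean. The function

$$(\xi,\eta)\mapsto-\log\int_Ge^{-\beta\|\xi+\eta-g\xi\|^2/2}dg$$

has gradient of norm at most $2\beta(2+\|\eta\|)$ in each variable. Since $\mathbb E\|\eta\|^2=1/\lambda$, the Gaussian Poincaré inequality gives the first variance bound. The same gradient bound shows that $\mathcal I$ is $O(d)$-Lipschitz, and the spherical inequality gives the second. ∎

**Lemma D.2 (Energy after one step).** *For any sequence of unit vectors with $\mathcal I(\xi)/d\to J$, we have $U_\xi(\xi+\eta)\le(J_++o(1))d$ with probability tending to one.*

*Proof.* Let $W=\sqrt\beta\,g\xi$ and $Y=W+\gamma$, with $\gamma$ standard Gaussian. Let $p$ be the density of $Y$, and put

$$m(Y)=\mathbb E[W\mid Y],\qquad C=\operatorname{Cov}(W\mid Y)=\nabla m,\qquad S=-\nabla\log p=Y-m.$$

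At $x=Y/\sqrt\beta$ we have $U_\xi=\mathcal E_\xi-\|S\|^2/2$. By Lemma D.1, it suffices to show that $\Pr(\|S\|^2\le\alpha d)\to0$ for every $0<\alpha<e^{-2J}$.

Gaussian integration by parts, followed by conditioning on $Y$, gives

$$\mathbb E\bigl[\langle W,\gamma\rangle\|W-m(Y)\|^2\bigr]=-2\,\mathbb E[W^\top C(W-m)]=-2\,\mathbb E\operatorname{tr}C^2.$$

Since $\|W-m\|^2\le4\beta$ and $\mathbb E|\langle W,\gamma\rangle|\le\sqrt\beta$,

$$\mathbb E\operatorname{tr}C^2\le2\beta^{3/2}. \tag{D.2}$$

Suppose $\Pr(\|S\|^2\le\alpha d)\ge\delta>0$ along a subsequence. Choose $\alpha<\alpha'<e^{-2J}$ and a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $[0,\alpha]$ and zero on $[\alpha',\infty)$. Set

$$\chi=\chi_0(\|S\|^2/d),\qquad Q=\mathbb E\chi^2\ge\delta,\qquad q=\chi^2p/Q.$$

The density $q$ has compact support because $m$ is bounded. From $\nabla S=I-C$ and (D.2),

$$\mathbb E\|\nabla\chi\|^2=O\bigl((1+\mathbb E\operatorname{tr}C^2)/d\bigr)=O(\sqrt d).$$

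The triangle inequality in $L^2(p)$ now gives

$$4\int\|\nabla\sqrt q\|^2=Q^{-1}\,\mathbb E\|2\nabla\chi-\chi S\|^2\le(\alpha'+o(1))d.$$

On the other hand, $\operatorname{Var}\log p(Y)=O(d)$ by Lemma D.1. Nonnegativity of relative entropy and Cauchy–Schwarz imply

$$\mathsf h(q)\le-\int q\log p\le\mathsf h(p)+O(\sqrt d)=\tfrac d2\log(2\pi e)+Jd+o(d).$$

Then (D.1) forces $\alpha'\ge e^{-2J}$, a contradiction. ∎

Because the sequence was arbitrary, Lemma D.2 holds uniformly over $\{\xi:|\mathcal I(\xi)-\mathbb E\mathcal I|\le d^{3/4}\}$. By Lemma D.1, it therefore also holds for uniform random $\xi$.

**Lemma D.3 (Mean competing evidence).** *Let $\bar f(x)=\mathbb Ef_\xi(x)$ for uniform $\xi$. Then $\sup_x\bar f(x)\le e^{-bd+o(d)}$. If $\|x\|^2=1+1/\lambda+o(1)$, then*

$$\bar f(x)\le\exp\bigl(-\tfrac d2(1+\log(1+\lambda))+o(d)\bigr).$$

*Proof.* For uniform $\xi$, the point $g\xi$ is uniform whatever $G$ is. Its inner product with a fixed unit vector has density $O(\sqrt d)(1-t^2)^{(d-3)/2}$. Thus $\bar f(x)\le O(\sqrt d)\,e^{-(d-3)\Phi(\|x\|)}$, where

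$$\Phi(r)=\tfrac12\min_{|t|<1}\bigl[\lambda(1+r^2-2rt)-\log(1-t^2)\bigr]$$

is continuous. Since $1+r^2-2rt\ge1-t^2$,

$$\Phi(r)\ge\tfrac12\min_{0<u\le1}(\lambda u-\log u)=b.$$

When $r^2=1+1/\lambda$, the convex function being minimized is stationary at $t=1/r$. This gives $\Phi(r)=\frac12(1+\log(1+\lambda))$. ∎

**Proof of Theorem 3.**

*Part 1.* With probability tending to one, all but $o(M)$ prototypes satisfy $\mathcal I(\xi^a)\ge Jd-o(d)$. Fix such a bank and any randomness of the decoder. For each such prototype, Lemma D.1 shows that, with probability $1-o(1)$, the query lies in the ball $\|x\|^2\le1+1/\lambda+o(1)$, at a point where its conditional density is at most

$$(\beta/2\pi e)^{d/2}e^{-Jd+o(d)}.$$

The ball has volume at most $(2\pi e(1+1/\lambda)/d)^{d/2}e^{o(d)}$. The product of these two bounds is $e^{R_Gd+o(d)}$. Each query is assigned to at most $e^{o(d)}$ indices. Averaging over $a$, the success probability is at most $o(1)+e^{R_Gd+o(d)}/M=o(1)$.

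*Part 2.* By symmetry, take $a=1$ and $x_0=\xi^1+\eta$. Choose $c>0$ with $R+4c<\min\{R_G,b-J_+\}$. Define the single-orbit trajectory by $y_0=x_0$ and $y_{t+1}=\mu_1(y_t)$. It is independent of the other prototypes.

By Lemmas D.1 and D.2 and by (4), with probability tending to one we have $\|y_0\|^2=1+1/\lambda+o(1)$ and

$$\mathcal E_1(y_0)\le(\tfrac12+J+o(1))d,\qquad \sup_{t\ge1}\mathcal E_1(y_t)\le U_1(y_0)\le(J_++o(1))d.$$

Condition on $(\xi^1,\eta)$ in this event. For large $d$, Lemma D.3 gives

$$\mathbb E\,\omega_1(y_t)\le M\bar f(y_t)/f_1(y_t)\le e^{-4cd}\qquad\text{for all }t.$$

By Markov's inequality and a union bound, with probability tending to one,

$$\omega_1(y_t)\le e^{-2cd}\qquad(0\le t\le d). \tag{D.3}$$

Let $D_t=\|x_t-y_t\|$, so $D_0=0$. As long as $t\le d$ and $D_t\le1/(2\beta)$, (2) and (D.3) imply

$$\omega_1(x_t)\le e^{1-2cd},\qquad D_{t+1}\le\beta D_t+2e^{1-2cd}.$$

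Induction gives $D_t\le2e^{1-2cd}(\beta+1)^t$. For $t\le cd/\log d$, this is at most $e^{-cd+o(d)}<1/(2\beta)$. The induction therefore continues throughout this range and proves the retrieval claim.

To compare the rates, use $b\ge\frac12(1+\log\lambda)$ and $e^{-2J}=e^{2R_G}/(1+\lambda)$:

$$b-J_+-R_G\ge\frac{e^{2R_G}-(1+\lambda)\log(1+1/\lambda)}{2(1+\lambda)}\ge\frac{R_G-1/(4\lambda)}{1+\lambda}.$$

The last step uses $e^u\ge1+u$ and $(1+u)\log(1+u)\le u+u^2/2$ for $u\ge0$. Since $R_G\ge0$, both assertions about the minimum follow.

*Part 3.* Choose $c>0$ with $R+4c<\min\{R_G,b-2J_+\}$. As above, with probability tending to one, $\omega_1(x_0)\le e^{-cd}$ and $U_1(x_0)\le(J_++o(1))d$. Invariance gives $e^{-B_1}=\sum_{j\ne1}f_j(\xi^1)$. Lemma D.3 and Markov's inequality then yield

$$B_1\ge(b-R-o(1))d \tag{D.4}$$

with probability tending to one. Proposition 2 applies with $\varepsilon=e^{-cd}$ and $T=\infty$. The assertion about the minimum follows from $J_+\le2J$.

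*Uniformity.* The competitors enter the sufficient events above only through (D.3) and (D.4). Both remain true when competitors are deleted, because $y_t$ does not depend on them. Averaged over banks and targets, the sufficient event fails with probability $o(1)$. Hence some bank has at least $M/2$ targets for which it fails with probability $o(1)$, uniformly. Keep only those orbits. Equivariance makes the conclusion uniform over poses. ∎
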